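# A Short Proof That Prequential Unpredictability and Typicalness Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk and Shen proved that, for binary outcomes and forecasts in $[0,1]$, the gambling and the measure-theoretic definitions of prequential randomness are equivalent. This paper gives a simpler, self-contained proof in the same generality. The gambler's capital is defined by two finite formulas. The first minimizes an approximate test over all explanations of the past, and the second maximizes the expected result over all ways of forecasting the future. No backward induction or effective covering argument is needed, and no universal object is assumed to exist.

## 1 Introduction

A sequence may be called random because no effective gambling strategy makes a fortune on it (unpredictability), or because it passes every effective statistical test (typicalness). Martin-Löf [12] formalized the second idea, and Schnorr [13] and Levin [10] showed that, for a given computable measure, it is equivalent to the first. In Dawid's prequential framework [3, 4] no measure is given: we see only the outcomes and the forecasts actually issued. Vovk and Shen [16] defined both notions in this framework and proved that they still coincide. We give a simpler proof of their theorem.

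The hard half of the theorem turns a test into a gambling strategy. In [16], a covering argument converts each level of a universal test into an effectively open set, which is then exhausted by finite unions of basic sets. For each finite union a strategy is built by backward induction. A semicontinuity lemma shows that it is effective, and an $\epsilon$-optimal forecaster and an auxiliary submartingale bound its initial capital. The strategies are then combined by a limit and a sum. Variants of this scheme are used for related statements in [15, Lemma 2] and [5, Section 6]. The theorem also appears in the journal paper [17]; our comparisons are with the text of [16] only.

We replace this construction by formulas (3) and (4) below. We use the expected value of a test, so its levels need not be treated separately. On a record of length $n$ we use only the $n$th approximation to the test, so everything before the final limit is a finite, computable expression. Finally, we maximize over whole forecasting systems, which makes the bound on the initial capital a one-line calculation.

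The ingredients are not new. Minimizing a test over the forecasting systems that fit the data is done in [16], following Levin [11], and in [1, Section 9.2]. Upper probability as a supremum over forecasting systems appears in [15, 16]; see also [2] for the on-line setting. The gluing argument in Section 5 is the standard one from dynamic programming [6], known as pasting in, e.g., [7]. Lemma 1 adapts the trimming of uniform tests due to Gács [8] and Hoyrup and Rojas [9]. The easy half of the theorem is proved as in [16]. Our contribution is the shorter argument assembled from these parts.

Sections 2 and 3 define the two notions of randomness. The theorem is stated in Section 4 and proved in Section 5.

### Prequential framework and notation

Let $\Omega:=\{0,1\}^\infty$ and $\Pi:=([0,1]\times\{0,1\})^\infty$. In $\pi=(p_1,y_1,p_2,y_2,\dots)\in\Pi$, the number $p_n$ is the probability announced for the event $y_n=1$. Put $\Omega^n:=\{0,1\}^n$ and $\Pi^n:=([0,1]\times\{0,1\})^n$, and let $\Omega^\diamond$ and $\Pi^\diamond$ be their unions over $n\ge0$. The empty sequence is $\Box$, and juxtaposition denotes concatenation. The prefixes of $\omega\in\Omega$ and $\pi\in\Pi$ lying in $\Omega^n$ and $\Pi^n$ are $\omega^n$ and $\pi^n$. We set $\mathbb N:=\{1,2,\dots\}$ and $0\cdot\infty:=0$.

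A *forecasting system* is any function $\phi:\Omega^\diamond\to[0,1]$. These functions form the compact product space $\Phi$. For $s=(y_1,\dots,y_n)$, the record produced by $\phi$ along $s$ is
$$\phi[s]:=\bigl(\phi(\Box),y_1,\phi(y_1),y_2,\dots,\phi(y_1,\dots,y_{n-1}),y_n\bigr)\in\Pi^n .$$
Define
$$P_\phi(\Box):=1,\qquad P_\phi(s0):=(1-\phi(s))P_\phi(s),\qquad P_\phi(s1):=\phi(s)P_\phi(s).$$
Let $\mathbb P_\phi$ be the measure on $\Omega$ under which $\omega$ begins with $s$ with probability $P_\phi(s)$, and let $\mathbb E_\phi$ be the corresponding expectation.

### Computability

A *box* in $\Omega\times\Phi$, in $\Pi^n$, or in $[0,1]^d$ is a set defined by finitely many conditions $z>a$ or $z<a$, where $z$ is a coordinate and $a$ is rational. A box in $\Pi^\diamond$ is a box in some $\Pi^n$. A function $f$ with values in $[0,\infty]$ is *lower semicomputable* if some algorithm, given a rational $r$, enumerates boxes whose union is $\{f>r\}$.

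A function is *elementary* if it is given by a finite expression built from coordinates and rational constants using $+$, $-$, $\times$, $\max$ and $\min$. Besides the maximum or minimum of two expressions, we allow the maximum or minimum over a variable ranging in $[0,1]$. For example, $P_\phi(s)$ is an elementary function of $\phi$. Elementary functions are continuous, and boxes with union $\{f>r\}$ can be enumerated from $r$ and an expression for $f$. This routine fact is Lemma 2 in Appendix A.

## 2 Unpredictability

A *superfarthingale* is a function $V:\Pi^\diamond\to[0,\infty]$ such that
$$V(x)\ge(1-p)V(x,p,0)+pV(x,p,1)\tag{1}$$
for all $x\in\Pi^\diamond$ and $p\in[0,1]$. It describes the capital of a gambler who bets at the announced odds. Let $\mathcal V$ be the set of lower semicomputable superfarthingales with $V(\Box)=1$.

**Definition 1.** A sequence $\pi\in\Pi$ is *unpredictable* if $\sup_n V(\pi^n)<\infty$ for every $V\in\mathcal V$.

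In [16] the condition is imposed on a single element of $\mathcal V$ that is largest to within a constant factor. Such an element is bounded along $\pi$ exactly when all elements are, so the definitions agree.

## 3 Typicalness

A *test* is a lower semicomputable function $T:\Omega\times\Phi\to\{0,1,\dots,\infty\}$ such that $\mathbb P_\phi\{\omega\mid T(\omega,\phi)\ge m\}\le2^{-m}$ for all $\phi\in\Phi$ and $m\in\mathbb N$. Summing over $m$ gives
$$\mathbb E_\phi T(\cdot,\phi)\le1 .\tag{2}$$

**Definition 2.** A sequence $\omega\in\Omega$ is *typical for* $\phi$ if $T(\omega,\phi)<\infty$ for every test $T$. A sequence $\pi\in\Pi$ is *typical* if there are $\omega$ and $\phi$ such that $\omega$ is typical for $\phi$ and $\phi[\omega^n]=\pi^n$ for all $n$.

Again, [16] uses a single test, largest to within an additive constant, which gives the same notion. In place of that test we use the following lemma.

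**Lemma 1.** *There is a computable sequence of (expressions for) elementary functions $0=t_0\le t_1\le\cdots$ on $\Omega\times\Phi$ such that:*

*(a) $\mathbb E_\phi t_n(\cdot,\phi)\le1$ for all $n$ and $\phi$;*

*(b) for every test $T$ there is $c>0$ with $\sup_n t_n\ge cT$.*

*Proof.* For a box $B$, let $b_B$ be the minimum of $1$ and of the differences $z-a$ or $a-z$ corresponding to its conditions $z>a$ or $z<a$. This elementary function is positive exactly on $B$. Let $A_1,A_2,\dots$ be a standard list of all recursively enumerable sets of pairs $(m,B)$ with $m\in\mathbb N$. Let $h_{l,k}$ be the maximum of $0$ and of the functions $\min(m,k\,b_B)$, over the pairs $(m,B)$ enumerated into $A_l$ in the first $k$ steps. Then $0=h_{l,0}\le h_{l,1}\le\cdots$.

The function $h_{l,k}$ involves finitely many outcomes, so $e_{l,k}(\phi):=\mathbb E_\phi h_{l,k}(\cdot,\phi)$ is a finite sum and is elementary. With $\chi(a):=\max(0,\min(1,2-a))$, set
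$$t_n:=\sum_{l=1}^n2^{-l-1}\max_{0\le k\le n}\bigl(h_{l,k}\,\chi(e_{l,k})\bigr).$$
These functions are elementary and non-decreasing in $n$.

For fixed $\phi$, the $l$th maximum is at most $h_{l,k}(\cdot,\phi)$, where $k\le n$ is the largest index with $e_{l,k}(\phi)<2$. Its expectation is therefore below $2$, which gives (a).

For a test $T$, choose $l$ such that $\{T\ge m\}=\bigcup\{B\mid(m,B)\in A_l\}$ for all $m\in\mathbb N$. Then $h_{l,k}\uparrow T$ as $k\to\infty$, so $\chi(e_{l,k})=1$ by (2). Hence $t_n\ge2^{-l-1}h_{l,n}$ for $n\ge l$, which gives (b). $\square$

## 4 Main result

**Theorem 1** (Vovk and Shen [16])**.** *A sequence $\pi\in\Pi$ is unpredictable if and only if it is typical.*

The forecasts may be arbitrary real numbers in $[0,1]$, including $0$ and $1$. Neither they nor the forecasting system in Definition 2 need be computable. The proof also yields the following statement, which in [16] comes from separate constructions (Lemmas 1 and 2 there).

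**Corollary 1.** *There is a single $V\in\mathcal V$ such that $V(\pi^n)\to\infty$ for every $\pi\in\Pi$ that is not unpredictable.*

## 5 Proof of Theorem 1 and Corollary 1

### Part "if" of Theorem 1

Given $V\in\mathcal V$, set
$$T(\omega,\phi):=\sup\{m\in\mathbb N\mid V(\phi[\omega^n])>2^m\text{ for some }n\},\qquad\sup\emptyset:=0 .$$
For each string $s$, the condition that $\omega$ begins with $s$ and $\phi[s]$ lies in a given box defines a box (possibly empty). Hence $T$ is lower semicomputable.

The bound required of a test is Ville's inequality [14], whose proof we recall. Fix $\phi$ and put $M(s):=P_\phi(s)V(\phi[s])$. By (1), $M(s)\ge M(s0)+M(s1)$. Since $M(\Box)=1$, the sum of $M$ over any prefix-free set is at most $1$. Let $S$ be the set of strings $s$ that are minimal, in the prefix order, with $V(\phi[s])>2^m$. Then
$$2^m\,\mathbb P_\phi\{T(\cdot,\phi)\ge m\}=2^m\sum_{s\in S}P_\phi(s)\le\sum_{s\in S}M(s)\le1 .$$

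So $T$ is a test. If $\omega$ and $\phi$ witness that $\pi$ is typical, then $T(\omega,\phi)<\infty$, and so $V(\pi^n)=V(\phi[\omega^n])$ is bounded.

### Part "only if" of Theorem 1

For $x\in\Pi^n$ and $k\ge0$, define
$$D(x):=\min\bigl\{t_n(\omega,\phi)\bigm|\phi[\omega^n]=x\bigr\},\tag{3}$$
$$V_k(x):=\max_{\psi\in\Phi}\sum_{s\in\Omega^k}P_\psi(s)\,D\bigl(x\,\psi[s]\bigr),\qquad V(x):=\sup_kV_k(x).\tag{4}$$
Thus $D(x)$ is the evidence against the most favourable explanation of the record $x$. The number $V_k(x)$ is the largest expected value of $D$ that a forecaster can bring about in $k$ further rounds.

**Step 1: $V$ is lower semicomputable.** Let $x=(p_1,y_1,\dots,p_n,y_n)$, and fix $y_1,\dots,y_n$. The constraint in (3) prescribes the first $n$ outcomes and the values $\phi(y_1,\dots,y_{i-1})=p_i$ for $i\le n$. It leaves all other coordinates free. So $D(x)$ is obtained from the expression for $t_n$ by substituting these values and minimizing over the finitely many remaining variables. (For an outcome variable, this is a minimum of two expressions.)

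The maximum in (4) is over the finitely many variables $\psi(u)$ with $u$ of length less than $k$. Hence both extrema are attained, and $V_k(x)$ is an elementary function of $p_1,\dots,p_n$, with an expression computable from $k$ and $y_1,\dots,y_n$. Now apply Lemma 2 to $\{V>r\}=\bigcup_k\{V_k>r\}$.

**Step 2: $V$ is a superfarthingale.** We have $D(x)\le D(x,p,y)$, since the second minimum is that of a larger function over a smaller set. Splitting each $s$ in (4) into $s0$ and $s1$ therefore shows that $V_k\le V_{k+1}$.

Given $x$ and $p$, let $\psi_0$ and $\psi_1$ attain $V_k(x,p,0)$ and $V_k(x,p,1)$. Glue them together by setting $\psi(\Box):=p$ and $\psi(ys):=\psi_y(s)$ for $y\in\{0,1\}$. Use this $\psi$ in the definition of $V_{k+1}(x)$ and group the terms by their first outcome. This gives
$$V_{k+1}(x)\ge(1-p)V_k(x,p,0)+pV_k(x,p,1).$$
Letting $k\to\infty$ proves (1).

**Step 3: $V(\Box)\le1$.** The pair $(\omega,\psi)$ is itself admissible in the minimum defining $D(\psi[\omega^k])$. So, by Lemma 1(a),
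$$V_k(\Box)=\max_\psi\mathbb E_\psi D(\psi[\omega^k])\le\sup_\psi\mathbb E_\psi t_k(\omega,\psi)\le1 .$$
Raising $V(\Box)$ to $1$ preserves (1) and lower semicomputability. After this change, $V\in\mathcal V$ and $V\ge V_0=D$.

**Step 4: the forecasting system.** Let $\pi$ be unpredictable. Then there is $C<\infty$ with $D(\pi^n)\le V(\pi^n)\le C$ for all $n$. So the closed sets
$$K_n:=\bigl\{(\omega,\phi)\bigm|\phi[\omega^n]=\pi^n,\ t_n(\omega,\phi)\le C\bigr\}$$
are non-empty. They decrease with $n$, and $\Omega\times\Phi$ is compact, so they have a common point $(\omega,\phi)$. For this point, $\phi[\omega^n]=\pi^n$ for all $n$ and $\sup_nt_n(\omega,\phi)\le C$. By Lemma 1(b), every test is finite at $(\omega,\phi)$. Hence $\pi$ is typical. $\square$

### Corollary 1

Take the $V$ just constructed. If $V(\pi^n)$ does not tend to infinity, then for some $C$ infinitely many of the sets $K_n$ are non-empty. Since they are nested, all of them are. Step 4 shows that $\pi$ is typical, and so it is unpredictable. $\square$

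## 6 Conclusion

The proof treats computability and compactness separately. Computability is checked by inspecting finite expressions. Apart from extrema over finite-dimensional cubes, compactness enters only in Step 4, and no algorithm is required there. This is why the effective covering arguments of [16] can be dropped, both from the main proof and from the construction of the test.

The argument does not identify the forecasting system found in Step 4. Its values off the realized path matter, because a careless choice can reveal the outcomes to the test [16, Remark 3]. It would be interesting to have an explicit description of a suitable choice.

## A Elementary functions

Each basic set used in [16] for $\Omega\times\Phi$ or $\Pi^\diamond$ is a box, and each box is effectively a union of such basic sets. So our notion of lower semicomputability is the same as theirs. It remains to prove the fact stated in Section 1.

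**Lemma 2.** *An elementary function $f$ on $[0,1]^d$ is continuous. Given its expression and a rational $r$, one can enumerate boxes whose union is $\{f>r\}$.*

*Proof.* By induction on the expression, we compute an integer $L\ge1$ bounding both $|f|$ and the Lipschitz constant of $f$ in the maximum norm. We also obtain a procedure that evaluates $f$ at rational points to any accuracy.

Constants and coordinates are immediate. If $L$ serves for two functions, then $2L^2$ serves for their sum, difference, product, maximum and minimum, and these can be evaluated from approximations to the two functions. A maximum or minimum over a variable keeps the same $L$. It changes by at most $L/N$ when that variable is restricted to the grid $\{0,1/N,\dots,1\}$, so it too can be evaluated.

Now enumerate the open cubes with rational centre $q\in[0,1]^d$ and rational half-side $\delta>0$ for which $f(q)>r+L\delta$. By the Lipschitz bound, their intersections with $[0,1]^d$ lie in $\{f>r\}$ and cover it. $\square$
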